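# AN OUTPUT-SENSITIVE ISOTONIC REGRESSION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that weighted least squares isotonic regression on a quasi-ordered set of $n$ points changes $s$ of the data values. The minimal violator principle of Dykstra is extended to fits on arbitrary subsets. This gives the exact regression from $s$ restricted problems containing only points that change. A batched version needs only penalized or unpenalized problems on at most $27s$ points, and for integer values and weights bounded by $U$ it needs $O(\log n\log(nU))$ of them. For such data on a coordinatewise order of fixed dimension, after near-linear preprocessing, a datum can be altered in polylogarithmic time and the changed values can be reported in expected time $s\log^{O(1)}(nU)$. An example is included.

Key Words: Isotonic regression, quasi-order, minimal violator, working set, output-sensitive algorithm.

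AMS Classification numbers 90C20, 62G08, 68W40

## 1. Introduction.

Let $\lesssim$ be a reflexive and transitive relation on a set $X$ of $n$ points, let $g$ be a real function on $X$, and let $w$ be a positive one. The isotonic regression $g^*$ minimizes

$$\sum_{x\in X}(g(x)-h(x))^2w(x)$$

among the functions $h$ with $h(x)\le h(y)$ whenever $x\lesssim y$. For $A\subset X$, write $g_A^*$ for the solution of the same problem on $A$ with the inherited order. A *reversal* is a pair $x\lesssim y$ with $g(x)>g(y)$. Put

$$M=\{x:\ g^*(x)\ne g(x)\},\qquad s=|M|.$$

The solution is described by its values on $M$. We ask whether the work of finding it can be governed by $s$ instead of $n$. Earlier methods fall into three groups.

i) *Pooling methods.* Adjacent violators may be pooled in any sequence on a chain (Ayer et al. (1955)), and minimal violators may be pooled on a rooted tree (Thompson (1962)). Dykstra (1981) treated general orders, with nearly isotonic data in mind. Among points whose value is below that of an immediate predecessor, let $m_1$ have least value, and let $L(m_1)$ be the complement of $\{y: m_1\lesssim y\}$. His Theorem 2.1 states that, in a partial order, $m_1$ may be pooled permanently with an immediate predecessor at which $g^*_{L(m_1)}$ is largest.

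ii) *Flow methods.* If the order is generated by $m$ arcs, the problem reduces to minimum cuts (see Hochbaum and Queyranne (2003) and Stout (2013)). Kyng, Rao and Sachdeva (2015) obtained high accuracy in about $m^{3/2}$ time, and Chen et al. (2022) in $m^{1+o(1)}$ time for polynomially bounded data. With the maximum flow algorithm of Wice (2026), the cut reduction takes near-linear expected time for integer data. For points in a fixed dimension, Stout (2015) represents the order with $n\log^{O(1)}n$ arcs. Stout (2021) works with the graph of reversals, but nearly all points can lie in reversals when $s=3$.

iii) *Working set and local methods.* General working set schemes solve a sequence of reduced problems (see Johnson and Guestrin (2018)). Henzi, Mösching and Dümbgen (2020) update the regression on a chain after a change in the data. Local reconstruction (Saks and Seshadhri (2010)) gives access to a nearby isotonic function, which need not be $g^*$.

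For nearly isotonic data these methods leave three difficulties.

1) Dykstra's restricted fit can alter arbitrarily many points while $s$ stays fixed (Section 4).

2) Each such fit certifies one pooling.

3) The best time bounds we know for general or multidimensional orders are at least linear in $n$ for each regression computed, however small $s$ is.

Theorem 2.1 below removes the first difficulty. For any quasi-order, any real data and *any* subset $A$, the least outside violator of $g_A^*$ belongs to $M$.

Theorem 3.1, the main result, addresses the second. For any quasi-order it obtains $g^*$ from $O(\log n\log\Gamma)$ restricted problems, most of them carrying a simple penalty, each on at most $27s$ points. Here $\Gamma$ is a numerical ratio defined in (3.1). It is at most $2n^2U^3$ for integer values and weights bounded by $U$.

Theorem 3.2 turns this into a time bound for such integer data. In fixed dimension, once the data are stored, a regression takes expected time $s\log^{O(1)}(nU)$. This is the length of the output up to logarithmic factors. For other orders the bound has a further factor, the length of a labeling of the order, which can be large. Theorem 3.3 gives a weaker local bound for arbitrary graphs without preprocessing, when the reversed arcs are supplied. No gain is claimed when $s$ is comparable to $n$.

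## 2. Justification of the Algorithm.

A *flow* is a nonnegative function $\mu$ on pairs $x\lesssim y$. Its net outflow at $x$ is

$$\operatorname{div}\mu(x)=\sum_y\mu(x,y)-\sum_y\mu(y,x).$$

We begin with the Kuhn–Tucker conditions for linear constraints (Rockafellar (1970), Section 28).

**Lemma 2.1.** Let $\phi_x$, $x\in A$, be finite convex functions on the line, and let $E$ be a set of pairs generating the order on $A$. An isotonic $f$ minimizes $\sum_x\phi_x(h(x))$ over isotonic $h$ if and only if there is a flow $\mu$ on $E$, positive only where $f(x)=f(y)$, with $-\operatorname{div}\mu(x)\in\partial\phi_x(f(x))$ for all $x$. For $\phi_x(t)=\frac12w(x)(t-g(x))^2$ the last condition reads $\operatorname{div}\mu=w(g-f)$.

Let $\hat g_A$ equal $g_A^*$ on $A$ and $g$ elsewhere.

**Lemma 2.2.** There is a flow $\mu^*$ with $\operatorname{div}\mu^*=w(g-g^*)$ such that

$$\mu^*(x,y)>0\quad\text{implies}\quad g(x)>g^*(x)=g^*(y)>g(y).\tag{2.1}$$

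Moreover $\hat g_A=g^*$ if $M\subset A$, and also if $\hat g_A$ is isotonic.

*Proof.* Decompose the flow of Lemma 2.1 into cycles and paths that lead from points of positive net outflow to points of negative net outflow. Discard the cycles and replace each path by the pair of its ends. Since $g^*$ is constant along each path, (2.1) holds.

If $M\subset A$, then $\mu^*$ lies within $A$ and shows that $g^*|_A=g_A^*$. Finally, $\hat g_A$ is optimal when only the constraints within $A$ are imposed, so it is $g^*$ if it satisfies the others. ∎

We fix one such $\mu^*$. It is used only in proofs.

Call $y\notin A$ an *outside violator* of $A$ if $a\lesssim y$ and $g_A^*(a)>g(y)$ for some $a\in A$. Call it an *outside violatee* if $y\lesssim a$ and $g(y)>g_A^*(a)$ for some $a\in A$.

**Theorem 2.1.** Let $A$ be any subset of $X$. If $y$ minimizes $g$ among the outside violators of $A$, then $g^*(y)>g(y)$. If $y$ maximizes $g$ among the outside violatees, then $g^*(y)<g(y)$.

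*Proof.* By symmetry we treat the first case. Put $f=g_A^*$, $c=g(y)$ and

$$Z=\{a\in A:\ f(a)>c\ge g^*(a)\}.$$

It suffices to show that $Z$ is empty. For then a point $a\in A$ with $a\lesssim y$ and $f(a)>c$ gives $g^*(y)\ge g^*(a)>c$.

Let $\mu$ be the flow for $f$. If $a\in Z$ and $\mu(x,a)>0$, then $f(x)=f(a)$ and $g^*(x)\le g^*(a)$, so $x\in Z$. Thus $\mu$ does not enter $Z$, and

$$\sum_Z w(g-f)\ge0.$$

If $a\in Z$ and $\mu^*(a,z)>0$, then $g(z)<g^*(z)=g^*(a)\le c<f(a)$. Minimality of $y$ forces $z\in A$. Hence $f(z)\ge f(a)$ and $z\in Z$. Thus $\mu^*$ does not leave $Z$, and

$$\sum_Z w(g-g^*)\le0.$$

Since $f>g^*$ on $Z$, the two inequalities show that $Z$ is empty. ∎

To recover Dykstra's result in a partial order, take $A=\{v\}$, where $v$ is an immediate predecessor of $m_1$ with $g(v)>g(m_1)$. Then $m_1$ is a least outside violator. Indeed, on a saturated chain from $v$ to any outside violator $y$, the last descent of $g$ ends at a point whose value is at least $g(m_1)$ and at most $g(y)$. By Lemma 2.2, a point with $g^*>g$ shares its fitted value with a predecessor, and hence with an immediate predecessor. This gives Dykstra's Lemma 2.4. His proof of his Theorem 2.1 uses the minimality of $m_1$ only through that lemma, so his pooling rule is valid for the least outside violator of every subset.

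**Corollary 2.1.** For any quasi-order and real data, $g^*$ can be found by solving at most $s$ restricted problems, each on a subset of $M$.

*Proof.* Start with $A=\emptyset$. While $\hat g_A$ is not isotonic, add a point of $M\setminus A$ as follows. If $A$ has an outside violator or violatee, use Theorem 2.1. Otherwise some reversal $x\lesssim y$ lies outside $A$. In that case $g^*_{A\cup\{x\}}$ is just the restriction of $\hat g_A$, and $y$ is an outside violator of $A\cup\{x\}$. Add to $A$ the least outside violator of $A\cup\{x\}$. Lemma 2.2 completes the proof. ∎

To use fewer problems we must admit many points at once, while keeping the number of unnecessary points to $O(s)$. We shall penalize the restricted fit for passing the nearest outside values, and let the multipliers of the penalties decide where $A$ grows.

Choose a maximal family of disjoint reversals, a familiar device in monotonicity testing (Fischer et al. (2002)). Let it have $\nu$ members, and let $C$ be the set of their $2\nu$ points. Every reversal meets $C$. Every reversal also meets $M$, so

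$$|M\setminus C|\le s-\nu .\tag{2.2}$$

From now on $A\supset C$. A *probe* is a pair $j=(a_j,\sigma_j)$ with $a_j\in C$ and $\sigma_j=\pm1$. There are $4\nu$ probes. We use the following terms.

a) The *range* of $j$ is $\{y\notin A: a_j\lesssim y\}$ if $\sigma_j=1$, and $\{y\notin A: y\lesssim a_j\}$ if $\sigma_j=-1$.

b) The *key* $\kappa_j$ is the minimum of $\sigma_jg$ over the range, or $+\infty$ if the range is empty. A point attaining it is the *next point* of $j$. Keys do not decrease as $A$ grows.

c) The probe is *live* if $\sigma_jg^*(a_j)>\kappa_j$.

d) The *mass* $P_j$ is $\sum_{y\notin A}\mu^*(a_j,y)$ if $\sigma_j=1$, and $\sum_{y\notin A}\mu^*(y,a_j)$ if $\sigma_j=-1$.

The algorithm knows the keys. It does not know the masses or which probes are live.

**Lemma 2.3.** Each $P_j$ is nonincreasing as $A$ grows, and it is zero unless $j$ is live. All flow of $\mu^*$ between $A$ and its complement is counted in the $P_j$, and

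$$P:=\sum_jP_j=\sum_{y\notin A}w(y)\,|g^*(y)-g(y)|.$$

*Proof.* Monotonicity is clear. If $y$ contributes to $P_j$, then (2.1) gives

$$\sigma_jg^*(a_j)=\sigma_jg^*(y)>\sigma_jg(y)\ge\kappa_j,\tag{2.3}$$

so $j$ is live. A pair carrying $\mu^*$ is a reversal, so if one end is outside $A$, the other is in $C$. By (2.1) no point both sends and receives flow. The total flow at $y$ is therefore $w(y)|g^*(y)-g(y)|$. ∎

Given positive numbers $\theta$, $\varepsilon$ and $D_j$, let $f$ minimize

$$\frac12\sum_{x\in A}w(x)(h(x)-g(x))^2+\theta\sum_jD_j\bigl(\sigma_jh(a_j)-\kappa_j-\varepsilon\bigr)_+\tag{2.4}$$

over isotonic $h$ on $A$. Terms with infinite key are zero. By Lemma 2.1 there are a flow $\mu$ within the level sets of $f$ and *loads* $b_j\in[0,D_j]$ such that

$$w(x)(g(x)-f(x))=\operatorname{div}\mu(x)+\theta\sum_{j:\,a_j=x}\sigma_jb_j,\qquad x\in A.\tag{2.5}$$

Here $b_j=0$ if $\sigma_jf(a_j)<\kappa_j+\varepsilon$, and $b_j=D_j$ if $\sigma_jf(a_j)>\kappa_j+\varepsilon$. Call $j$ *saturated* if $b_j=D_j$. Write $W=\sum_Xw$.

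The next theorem takes the place of the minimal violator rule. Its proof adapts the sign argument used for $L^1$ contraction of order preserving maps (compare Crandall and Tartar (1980)).

**Theorem 2.2.** Every such choice of loads satisfies

$$\theta\sum_jb_j+P\ \le\ 2\theta\sum_{j\text{ live}}b_j+2\sum_{j\text{ saturated}}P_j+2\varepsilon W.\tag{2.6}$$

*Proof.* Let $\mu_A^*$ be the part of $\mu^*$ with both ends in $A$. By Lemma 2.3, for $x\in A$,

$$w(x)(g(x)-g^*(x))=\operatorname{div}\mu_A^*(x)+\sum_{j:\,a_j=x}\sigma_jP_j .$$

Subtract this from (2.5), multiply by $u(x)=\operatorname{sgn}(g^*(x)-f(x))$, and sum over $A$. With $e_j=\sigma_ju(a_j)$ we obtain

$$\sum_Aw|g^*-f|=\sum_{x\lesssim y}\bigl(\mu-\mu_A^*\bigr)(x,y)\,\bigl(u(x)-u(y)\bigr)+\sum_je_j(\theta b_j-P_j).$$

If $\mu(x,y)>0$, then $f(x)=f(y)$ and $g^*(x)\le g^*(y)$, so $u(x)\le u(y)$. If $\mu_A^*(x,y)>0$, then $g^*(x)=g^*(y)$ and $f(x)\le f(y)$, so $u(x)\ge u(y)$. The first sum on the right is therefore nonpositive, and

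$$\sum_je_jP_j\le\theta\sum_je_jb_j.\tag{2.7}$$

If $j$ is not live and $b_j>0$, then $\sigma_jf(a_j)\ge\kappa_j+\varepsilon>\sigma_jg^*(a_j)$, so $e_j=-1$. Hence

$$\sum_je_jb_j\le2\sum_{j\text{ live}}b_j-\sum_jb_j.\tag{2.8}$$

If $e_j\le0$ and $j$ is not saturated, then $\sigma_jg^*(a_j)\le\sigma_jf(a_j)\le\kappa_j+\varepsilon$. By (2.3), every $y$ contributing to $P_j$ then has $|g^*(y)-g(y)|\le\varepsilon$. The total flow at such a $y$ is at most $\varepsilon w(y)$, so these probes have total mass at most $\varepsilon W$. Thus

$$\sum_je_jP_j\ge P-2\sum_{e_j\le0}P_j\ge P-2\sum_{j\text{ saturated}}P_j-2\varepsilon W.\tag{2.9}$$

Substituting (2.8) and (2.9) in (2.7) gives (2.6). ∎

## 3. The Algorithm.

Each probe will admit a number of points given by its load. Admissions by live probes can be charged to $M$. A saturated probe doubles its coefficient $D_j$, which cannot happen often while it is live. These two facts control the right side of (2.6). The doubling is in the spirit of Clarkson (1995) and of the congestion balancing of Bernstein, Probst Gutenberg and Saranurak (2020).

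Put $R=\max g-\min g$ and $\lambda=\lfloor\log_2n\rfloor+1$. Find $C$ greedily, and set $A=C$ and all $D_j=1$. Stage $k=0,1,2,\dots$ is as follows.

1) Compute $g_A^*$. If $\hat g_A$ is isotonic, stop and return it.

2) Set $\theta=\theta_k=2\lambda WR\,2^{-k}$ and $\varepsilon=\varepsilon_k=R/(8\cdot4^k)$.

3) Perform $4\lambda$ rounds. In a round, solve (2.4) with the current $A$, keys and coefficients, and obtain loads $b_j$. Then take the probes in turn. Replace $D_j$ by $D_j+b_j$. For each unit by which $\lfloor D_j\rfloor$ has risen, admit the current next point of $j$ to $A$, if there is one.

The algorithm needs no knowledge of $s$. When $g$ is not isotonic, define

$$\Gamma=\frac{WR}{\min_{y\in M}w(y)|g^*(y)-g(y)|}.\tag{3.1}$$

**Theorem 3.1.** For any quasi-order, any positive weights and any real $g$ that is not isotonic, the algorithm returns $g^*$ after solving $O(\log n\log\Gamma)$ problems in steps 1 and 3. At all times $|A|\le27s$. If $g$ and $w$ are integers of absolute value at most $U$, the number of problems is $O(\log n\log(nU))$.

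*Proof.* Any returned function is $g^*$, by Lemma 2.2. That lemma also shows $s\ge2$. Consider any finite number of completed stages. We call a probe live in a round if it is live at the start of the round.

Suppose $j$ is live in some round. Then it was live in all earlier rounds and its range has never been empty. At the start of the round it has therefore admitted exactly $\lfloor D_j\rfloor-1$ points. Each of these points $y$, and also its next point, satisfies

$$\sigma_jg(y)\le\kappa_j<\sigma_jg^*(a_j)\le\sigma_jg^*(y),$$

and so lies in $M\setminus C$. This has two consequences.

First, $\lfloor D_j\rfloor\le n$ at the start of such a round. Saturation doubles $D_j$, so a probe is both live and saturated in at most $\lambda$ rounds.

Second, let $t_j$ be the number of points admitted by $j$ before its last live round, with $t_j=0$ if it is never live. At the start of that round $D_j<t_j+2$, and a round at most doubles $D_j$. The loads of $j$ in its live rounds thus total at most $2t_j+3$. No point is admitted twice, so $\sum_jt_j\le s-\nu$ by (2.2). If $T_k$ is the total load of live probes in stage $k$, then

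$$\sum_kT_k\le2(s-\nu)+12\nu\le12s.\tag{3.2}$$

Let $B_k$ be the total load of all probes in stage $k$, and let $P^{(k)}$ be the value of $P$ when the stage begins. Sum (2.6) over the $4\lambda$ rounds of the stage. In each round $P\ge P^{(k+1)}$. By Lemma 2.3 and the first consequence, the masses of saturated probes total at most $\lambda P^{(k)}$ over the stage. Hence

$$\theta_kB_k+4\lambda P^{(k+1)}\le2\theta_kT_k+2\lambda P^{(k)}+8\lambda\varepsilon_kW.$$

Put $z_k=2\lambda P^{(k)}/\theta_k=2^kP^{(k)}/(WR)$. Dividing by $\theta_k$ gives

$$B_k+z_{k+1}\le2T_k+z_k+2^{-k-1}.$$

Since $|g^*-g|\le R$, we have $z_0\le1$. Summing and using (3.2),

$$\sum_{i<k}B_i+z_k\le24s+2\le25s.\tag{3.3}$$

The number of admitted points is at most the total load, so $|A|\le2\nu+25s\le27s$.

By (3.3) we also have $P^{(k)}\le25sWR\,2^{-k}$. Once $2^k>25s\Gamma$, this is less than the denominator of (3.1). Then $M\subset A$ by Lemma 2.3, and step 1 stops the algorithm. We have $s\le\Gamma$ because $\sum_Mw|g^*-g|\le WR$, so there are $O(\log\Gamma)$ stages.

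Finally, each value of $g^*$ is the weighted average of $g$ over a level set. For integer data this gives $|g^*-g|\ge1/W$ on $M$, and so $\Gamma\le W^2R\le2n^2U^3$. ∎

We turn to running time. For the rest of this section $g$ and $w$ are integers of absolute value at most $U$, arithmetic on $O(\log(nU))$ bits has unit cost, and $\tilde O$ hides factors $\log^{O(1)}(nU)$.

We use the theorem of Wice (2026) that an integral maximum flow, in a network of size $N$ with integer capacities at most $Q$, can be found in expected time $O(N\log^{O(1)}(N+Q))$. The answer is always correct. One may use instead the deterministic $N^{1+o(1)}\log Q$ algorithm of van den Brand et al. (2023). The bounds below then become deterministic, with an extra factor $N^{o(1)}$, where $N$ is the size of the largest network used.

A *labeling of length* $\ell$ assigns to each point two sets $\operatorname{Out}(x)$ and $\operatorname{In}(x)$ of at most $\ell$ symbols, called hubs, so that

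$$x\lesssim y\quad\text{if and only if}\quad\operatorname{Out}(x)\cap\operatorname{In}(y)\ne\emptyset .$$

This is the 2-hop labeling of Cohen et al. (2003), with hubs allowed to lie outside $X$. Every order has one with $\ell\le n$: take $\operatorname{Out}(x)=\{x\}$ and $\operatorname{In}(y)=\{x:x\lesssim y\}$.

The *hub graph* of $Y\subset X$ has an arc from each $x\in Y$ to each hub of $\operatorname{Out}(x)$, and an arc to $x$ from each hub of $\operatorname{In}(x)$. It has at most $2\ell|Y|$ arcs, and its paths give exactly the order on $Y$. The next lemma is the bisection method found in Hochbaum and Queyranne (2003) and Stout (2013), together with the recovery of the loads.

**Lemma 3.1.** Let a labeling of length $\ell$ and the keys be given. Suppose that $\varepsilon$ and all $\theta D_j$ are multiples of $1/q$, and that these numbers and the integer $q$ are at most $(nU)^{O(1)}$. In expected time $\tilde O(\ell|A|)$ one can find the minimizer of (2.4), and loads for which every $\theta b_j$ is a multiple of $1/q$. The same time suffices for $g_A^*$. An unpenalized problem given by a graph of size $N$ takes expected time $\tilde O(N)$.

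*Proof.* Write (2.4) as $\sum_x\phi_x(h(x))$ with $\phi_x$ strictly convex, and put $\xi=-\operatorname{div}\mu$. Clipping to $[\min g,\max g]$ increases no term of (2.4), so the values of $f$ lie in $(-U-1,U]$.

Suppose $Y=\{x:\alpha<f(x)\le\beta\}$ is known. Let $c=(\alpha+\beta)/2$ and $V_c=\{x\in Y:f(x)>c\}$. The flow $\mu$ stays within level sets, so $\sum_V\xi\ge0$ for every upper set $V$ of $Y$, with equality for $V_c$. Also $\phi_x'(c+)-\xi(x)$ is negative on $V_c$ and nonnegative on the rest of $Y$. Hence $V_c$ is the smallest upper set of $Y$ minimizing $\sum_V\phi_x'(c+)$.

This is a closure problem on the hub graph of $Y$, with weight zero at the hubs, and one maximum flow solves it (Picard (1976)). We continue on the two nonempty parts, or on the only one. The sets treated at one depth are disjoint, so each depth costs $\tilde O(\ell|A|)$.

Call $j$ *tied* if $\sigma_jf(a_j)=\kappa_j+\varepsilon$. A level set of $f$ with a tied probe has a value that is a multiple of $1/q$. On any other level set all loads are $0$ or $D_j$, and summing (2.5) over the set shows that its value has denominator at most $qW$. After $O(\log(nU))$ bisections the intervals are shorter than $(qW)^{-2}$, and continued fractions give $f$ exactly.

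Only the loads of tied probes remain unknown. On a level set containing such probes, (2.5) is a feasible flow problem on the hub graph with one extra node. A tied probe contributes an arc of capacity $\theta D_j$, directed from $a_j$ to that node if $\sigma_j=1$ and oppositely if $\sigma_j=-1$. All supplies and finite capacities are multiples of $1/q$, so one integral maximum flow gives the required loads.

The unpenalized cases need only the bisection. For a given graph, use induced subgraphs in place of hub graphs. ∎

**Theorem 3.2.** Let the order have a given labeling of length $\ell$, and let the values and weights be integers bounded by $U$. After preprocessing in time $\tilde O(n\ell)$, any value or weight can be changed, within these bounds, in time $\tilde O(\ell)$. At any moment, $M$ and the exact values of $g^*$ on $M$ can be reported in expected time $\tilde O(\ell(s+1))$, where $s$ refers to the current data.

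*Proof.* For each hub $\eta$ keep a max-heap of the $x\notin A$ with $\eta\in\operatorname{Out}(x)$ and a min-heap of the $y\notin A$ with $\eta\in\operatorname{In}(y)$, both ordered by $g$. Keep a list of the hubs at which the maximum exceeds the minimum, and maintain $W$, $\max g$ and $\min g$. Between reports $A$ is empty. Changing, removing or restoring one point costs $\tilde O(\ell)$.

A reversal outside $A$ exists exactly when the list is nonempty, and a listed hub supplies one. So $C$ is found in time $\tilde O(\ell(s+1))$. If it is empty, then $g^*=g$.

The least value above a given point and outside $A$ is read from at most $\ell$ heaps, as is the greatest value below it. This provides the keys and next points. Applied to each point of $A$, it also performs the test in step 1, since no reversal lies outside $A$.

In stage $k$ apply Lemma 3.1 with $q=8\cdot4^k$. Initially $\theta D_j$ is an integer. A round adds a multiple of $1/q$ to it, and a new stage halves it while $q$ is quadrupled. So the divisibility hypothesis always holds. The size hypothesis holds because $k=O(\log(nU))$ and $D_j\le1+25s$.

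By Theorem 3.1 the total expected time is $\tilde O(\ell s)$. This includes returning the points of $A$ to the heaps at the end. ∎

**Corollary 3.1.** Fix $d$, and let $X\subset\mathbb R^d$ have the coordinatewise order, with integer values and weights bounded by $U$. After $\tilde O(n)$ preprocessing, a change takes time $\tilde O(1)$ and a report takes expected time $\tilde O(s+1)$. If $X$ is a full rectangular grid given as an array, $g^*$ can be computed from scratch in expected time $O(n)+\tilde O(s)$.

*Proof.* We use the dyadic construction underlying Stout (2015). Replace each coordinate by its rank, written as a binary string of fixed length. For one coordinate, let $\operatorname{Out}(a)$ consist of $a$ and all strings $v$ for which $v0$ is a prefix of $a$. Let $\operatorname{In}(b)$ consist of $b$ and all $v$ for which $v1$ is a prefix of $b$. These sets meet exactly when $a\le b$. Their Cartesian products form a labeling with $\ell\le(\lceil\log_2n\rceil+1)^d$, and Theorem 3.2 applies.

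On a full grid the labels can be computed when needed. The two sets attached to a hub are boxes specified by one prefix in each coordinate. A side of length $n_i$ has fewer than $4n_i$ prefixes, so there are fewer than $4^dn$ boxes, and likewise hubs. Replace the heaps by the extremes of $g$ over the part of each box outside $A$. These are computed for a box from its two halves. Initialization then takes $O(n)$ time, and a change at one point affects $O(\log^dn)$ boxes. ∎

For an order without short labels, a simpler search still gives a local bound. Let the order be generated by a directed graph. Consider the connected components, ignoring direction, formed by the arcs along which $g^*$ is constant. Let $S$ be the union of the components that meet $M$, and put $K=\sum_{x\in S}(1+\deg x)$.

**Theorem 3.3.** Suppose the degrees and the lists of incoming and outgoing arcs are accessible, the data are integers bounded by $U$, and the $r\ge1$ arcs that are reversals are supplied. Then $M$ and $g^*|_M$ can be found without preprocessing in expected time $\tilde O(rK)$.

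*Proof.* Try $K'=1,2,4,\dots$. From the head of each reversed arc run a separate forward search, always scanning the outgoing arcs of a discovered, unscanned point of least $g$. Charge $1+\deg x$ for scanning $x$, and stop before the charge exceeds $K'$. From each tail search backward in the same way, preferring greatest $g$.

The reversed and scanned arcs form a graph $H$ of size $O(rK')$. Solve the problem subject only to the arcs of $H$, and extend the solution by $g$. Accept it if the points it changes have total charge at most $K'$ and no arc at those points is violated. An accepted function is isotonic and solves a relaxation, so it is $g^*$. A trial costs $\tilde O(rK')$ by Lemma 3.1. It remains to show that the trial is accepted when $K'\ge K$.

Take the flow of Lemma 2.1 for $g^*$ on the arcs of the graph, and discard its cycles. Each remaining path lies in $S$, has a constant value $c$ of $g^*$, starts where $g>c$, and ends where $g<c$. A maximal stretch of the path on which $g\le c$ therefore begins at the head $v$ of a reversed arc.

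Let $y$ be any point reachable from $v$ along a path on which $g\le c$. Then $g^*(y)\ge c\ge g(y)$. Either $y\in M$, or $g^*$ is constant on the path from $v$ to $y$. In both cases $y\in S$. The search from $v$ scans all such points before any other, and their total charge is at most $K$.

So $H$ contains every arc of the flow path whose tail has $g\le c$. By symmetry it contains every such arc whose head has $g\ge c$. The remaining arcs of the path are reversed, so they too are in $H$. Thus $H$ carries the whole flow. By Lemma 2.1 the extended solution is $g^*$, and it is accepted. ∎

We have not been able to remove the factor $r$ for arbitrary graphs.

## 4. An Example.

Take the $N\times N$ grid, $N\ge3$, with the coordinatewise order and unit weights. Let $g$ be as shown, with zeros at all other points.

| $j\backslash i$ | 1 | 2 | 3 |
|---|---|---|---|
| 3 | 0 | 0 | 0 |
| 2 | 2 | −6 | 0 |
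| 1 | −7 | 1 | 0 |

Every point except $(1,1)$ lies in a reversal. Dykstra's minimal violator is $(2,2)$, and $L(2,2)$ consists of the first row and the first column. The restricted fit is $2/(N-1)$ at $(1,2),\dots,(1,N)$ and $1/(N-1)$ at $(2,1),\dots,(N,1)$. Thus $2N-2$ values are altered in order to decide that $(2,2)$ is pooled with $(1,2)$.

The procedure of Corollary 2.1 may start from the reversal $(1,2)\lesssim(1,3)$. The least outside violator of $\{(1,2)\}$ is $(2,2)$, so $A=\{(2,2)\}$. The greatest outside violatee is then $(1,2)$, and the fit on these two points is $-2$. The greatest outside violatee is next $(2,1)$, and the fit on the three points is $-1$. The extension is now isotonic, so $s=3$ and $g^*$ is as follows, again with zeros elsewhere.

| $j\backslash i$ | 1 | 2 | 3 |
|---|---|---|---|
| 3 | 0 | 0 | 0 |
| 2 | −1 | −1 | 0 |
| 1 | −7 | −1 | 0 |

For the algorithm of Section 3, suppose the greedy choice is $C=\{(1,2),(1,3),(2,1),(3,1)\}$, which misses $(2,2)$. The fit $g_C^*$ is positive and has $N^2-5$ outside violators, so admitting all violators would bring in nearly the whole grid.

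In (2.4), as long as $A=C$ and $\theta\ge8$, the solution is $-6+\varepsilon$ at $(1,2)$ and $(2,1)$, and $0$ at the other two points. Only the upward probes at $(1,2)$ and $(2,1)$ carry loads, namely $(8-\varepsilon)/\theta$ and $(7-\varepsilon)/\theta$. One of their coefficients reaches $2$ before $\theta$ falls below $8$. The first point admitted is their common next point $(2,2)$, and the following test in step 1 returns $g^*$.
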